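\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\kk}{\Bbbk}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Rs}{{}^{*}\R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Sign}{Sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
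\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\Crefname{assumption}{Assumption}{Assumptions}

\title{Which laws make set-valued integrals H\"older stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Set-valued integrals of jointly outer semicontinuous maps are known to be graphically stable under weak convergence of the integrating measure. We determine the limiting laws for which this stability has a polynomial rate for every semialgebraic integrand. For a law with a finite moment of some positive order, the excess between the graphs is always bounded by a power of the Prokhorov distance if and only if, for every polynomial $P$ in finitely many independent samples, the probability that $0<|P|\le\eps$ decays like a power of $\eps$. The perturbed measure is arbitrary, and the limiting law may charge the discontinuities of the integrand. The criterion covers log-concave and Cantor laws, their semialgebraic images and their finite mixtures. It also reveals an arithmetic obstruction: the Poisson law is H\"older stable for integrands with rational coefficients, but not for all integrands with real coefficients. We further characterize the laws for which the estimate is two-sided and uniform in the parameter, and we derive rates for generalized equations, corrupted dependent samples and smoothing.
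\end{abstract}

\section{Introduction}

First-order conditions in nonsmooth stochastic optimization involve integrals of set-valued maps \cite{Aumann,CV} of the form
\[
H_\mu(\theta):=\int G(\theta,s)\dd\mu(s),\qquad\theta\in\Theta .
\]
Sampling, rounding and smoothing replace $\mu$ by a law $\nu$ that is close to it only in the weak topology. Extending work of Artstein and Wets \cite{AW}, Le \cite{Le} proved that such a replacement is harmless in the limit. If $\Theta$ is compact and $G$ is jointly outer semicontinuous, with compact convex values and a uniformly integrable envelope, then the excess of the graph of $H_\nu$ over the graph of $H_\mu$ tends to zero as $\nu\Rightarrow\mu$. This holds for every $\mu$, and it comes with no rate.

Rates are available in other regimes. The estimates of \cite{LRX} use a discrepancy built from the integrand, which need not tend to zero under weak convergence when the integrand is discontinuous. For i.i.d.\ sampling, there are rates for subdifferentials of weakly convex losses \cite{DD,Ruan} and for definable objectives \cite{NWG}; see also the uniform laws of \cite{TR}. These rely on the samples being drawn exactly from $\mu$. Finally, semialgebraic maps satisfy H\"older estimates thanks to the {\L}ojasiewicz inequality \cite{BCR,LP}. Integration, however, destroys semialgebraicity: with a piecewise constant $G$, the map $H_\mu$ can be the Cantor staircase.

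\bigskip

We ask the following question. \emph{For which laws $\mu$ on $\R^q$ does every bounded semialgebraic integrand, in the setting of \cite{Le}, admit constants $C,\beta>0$ such that}
\begin{equation}\label{eq:holder}
\D\bigl(\graph_\Theta H_\nu,\graph_\Theta H_\mu\bigr)\le C\,\pi(\nu,\mu)^\beta
\qquad\text{for all laws }\nu\,?
\end{equation}
Here $\D$ is the excess and $\pi$ is the Prokhorov distance, which metrizes weak convergence. We give a complete answer for laws with a finite moment of some positive order. Estimate \eqref{eq:holder} holds for all these integrands exactly when, for each $n$ and each polynomial $P$, there is $a>0$ such that
\[
\PP\bigl(0<|P(\xi_1,\dots,\xi_n)|\le\eps\bigr)=O(\eps^a),
\qquad \xi_1,\dots,\xi_n\text{ i.i.d.\ with law }\mu .
\]
Thus exact algebraic relations between samples are allowed, while relations that narrowly fail must be rare. Several samples appear in the criterion although $G$ sees only one. The reason is that a single parameter $\theta$ can place discontinuities of $G(\theta,\cdot)$ at several sample points at once.

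\bigskip

To our knowledge, this question has not been considered before. The criterion is related to polynomial small-ball inequalities \cite{CW} and to the decaying measures of Diophantine approximation \cite{KLW}. Unlike them, it lets $\mu$ charge algebraic sets, possibly infinitely many. This is the case in which graphical convergence matters: for $G(\theta,s)=\partial|\cdot|(\theta-s)$, $\mu=\delta_0$ and $\nu=\delta_\eps$, the graphs are $\eps$-close, while the values at $\theta=\eps/2$ are at distance $2$. The main difficulty is to find one displacement of the parameter that compensates for the perturbation of nearly all samples simultaneously. The idea of moving the parameter to recover a {\L}ojasiewicz inequality in a family appears, without any measure, in work of Habegger \cite{Hab}. Our proof is by contradiction, and it does not give an explicit exponent $\beta$.

\paragraph{Organization of the paper} \Cref{sec:prelims} introduces the criterion and the tools of the proof. \Cref{sec:main} states the characterization, \Cref{th:main}, followed by examples and a consequence for generalized equations. It then gives the proof and a two-sided counterpart, \Cref{prop:two_sided}. Applications are in \Cref{sec:applications}.

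\paragraph{Notation} A \emph{law} is a Borel probability measure, on $\R^q$ unless stated otherwise. It has a \emph{fractional moment} if $\int\|s\|^c\dd\mu(s)<\infty$ for some $c>0$. We write $\D(A,B):=\sup_{a\in A}\dist(a,B)$, $\HH(A,B):=\max\{\D(A,B),\D(B,A)\}$ and $\graph_\Theta H:=\{(\theta,x):\theta\in\Theta,\ x\in H(\theta)\}$. The map $\Sign:=\partial|\cdot|$ equals $\{t/|t|\}$ at $t\ne0$ and $[-1,1]$ at $0$. The letter $C$ denotes real constants that may change from line to line.

\section{Preliminaries}\label{sec:prelims}

\subsection{On anticoncentration}

Fix a subfield $\kk\subset\R$; the main cases are $\R$ and $\Q$. A set is \emph{semialgebraic over $\kk$} if it is a finite Boolean combination of sign conditions on polynomials with coefficients in $\kk$. A map is semialgebraic over $\kk$ if its graph is. By the Tarski--Seidenberg theorem, this class is stable under first-order definitions \cite{BCR}. When no field is mentioned, it is $\R$.

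\begin{definition}
A law $\mu$ is \emph{anticoncentrated over $\kk$} if, for every $n\ge1$ and every polynomial $P$ on $(\R^q)^n$ with coefficients in $\kk$, there are $C,a>0$ such that
\begin{equation}\label{eq:anti}
\mu^{\otimes n}\bigl(0<|P|\le\eps\bigr)\le C\eps^a\qquad\text{for all }\eps>0 .
\end{equation}
\end{definition}

\begin{lemma}[Moments of semialgebraic statistics]\label{lem:moments}
For a law $\mu$, the two properties below are equivalent.
\begin{enumerate}
\item $\mu$ has a fractional moment and is anticoncentrated over $\kk$.
\item For every $n$ and every $g:(\R^q)^n\to\R$ semialgebraic over $\kk$, there is $a>0$ such that $\int|g|^a\dd\mu^{\otimes n}<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P^\dagger$ equal $1/P$ where $P\neq0$, and $0$ elsewhere. Item 2 implies item 1 by taking $g=\|\cdot\|$ and $g=P^\dagger$ and using Markov's inequality.

Conversely, by H\"older's inequality, the functions with a finite moment of some positive order form an algebra. Under item 1, it contains $P$ and $P^\dagger$ for every polynomial $P$ over $\kk$. Describe the graph of $g$ by sign conditions on finitely many polynomials $Q_l(x,y)=\sum_iP_{li}(x)y^i$. For each $x$, the number $g(x)$ is a root of some $Q_l(x,\cdot)\not\equiv0$, since otherwise all signs would be constant for $y$ near $g(x)$. Cauchy's bound on roots gives $|g|\le1+\sum_{l,i,j}|P_{li}P_{lj}^\dagger|$, which proves item 2.
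\end{proof}

For an integer $D\ge1$, we will linearize polynomials of degree at most $D$ with the map
\begin{equation}\label{eq:veronese}
v:\R^q\to\R^M,\qquad v(s):=\Bigl(\frac{s^\alpha}{(1+\|s\|^2)^D}\Bigr)_{|\alpha|\le D}.
\end{equation}
It is bounded and Lipschitz. We list the monomial $1$ first, so that $v_1>0$.

\subsection{Set-valued analysis}

As in \cite{Le}, a compact-valued map $G$ is called outer semicontinuous if $\D(G(x'),G(x))\to0$ as $x'\to x$, at every $x$. The integral of a set-valued map is the set of integrals of its integrable selections. Let $X$ be a measurable, integrably bounded map with nonempty compact convex values. Its integral $\E X$ is compact and convex, with support function $\sigma_{\E X}=\E\sigma_X$. Moreover, $\D(A,B)=\sup_{\|u\|=1}(\sigma_A(u)-\sigma_B(u))_+$ for compact convex sets \cite{CV}. For two such maps on the same probability space, it follows that
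\begin{equation}\label{eq:jensen}
\D(\E X,\E Y)\le\E\,\D(X,Y).
\end{equation}

The Prokhorov distance $\pi(\nu,\mu)\le1$ is the infimum of the $\eps>0$ such that $\mu(A)\le\nu(A^\eps)+\eps$ for all Borel sets $A$, where $A^\eps$ is the $\eps$-neighborhood of $A$. By Strassen's theorem \cite[Section 11.6]{Dudley}, it is also the infimum of the $\eps>0$ for which there is a coupling $\xi\sim\mu$, $\xi'\sim\nu$ with $\PP(\|\xi-\xi'\|>\eps)\le\eps$.

\subsection{Negligible quantities}\label{sec:ultra}

If a H\"older bound fails for every exponent, one obtains two sequences, one of which is smaller than all powers of the other. An ultrapower lets us compute modulo such quantities.

Fix a nonprincipal ultrafilter on $\N$, to which ``almost all $k$'' refers. Let $\Rs$ be the real closed field of real sequences $(x_k)$ modulo equality for almost all $k$. An \emph{internal} set, function or law is given by a sequence of Borel sets, Borel functions or laws. Membership, values, suprema and integrals are computed term by term, so the usual inequalities remain valid. For a semialgebraic set $X$, the constant sequence gives the set ${}^*X$ defined in $\Rs$ by the same formula. We recall \emph{Tarski's principle} \cite[Section 5.2]{BCR}: a first-order statement with parameters in a real closed subfield $K\subset\Rs$ holds in $K$ if and only if it holds in $\Rs$.

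Given positive numbers $r_k\to0$, let $r,\eps\in\Rs$ be the classes of $(r_k)$ and $(r_k^k)$, and set
\[
V:=\{x\in\Rs:|x|\le r^{-j}\text{ for some }j\in\N\},\qquad
\mm:=\{x\in\Rs:|x|\le r^{j}\text{ for all }j\in\N\}.
\]
Then $V$ is a convex subring containing $\R$, the set $\mm$ is a convex ideal containing $\eps$, and the elements of $V\setminus\mm$ are invertible in $V$. Both $V$ and $\mm$ are stable under $x\mapsto|x|^a$ for real $a>0$. We call the elements of $\mm$ \emph{negligible}, and we write $\bar x$ for the residue of $x\in V$ in the ordered field $V/\mm$. If an internal function has only negligible values on a nonempty internal set, its supremum there is negligible, since it is bounded by each $r^j$.

A subfield $F\subset V$ meets $\mm$ only at $0$, so the residue map is an isomorphism from $F$ onto its image $\bar F$. The next lemma is classical; see for instance \cite{vdDL}.

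\begin{lemma}\label{lem:residue}
Let $F\subset V$ be a subfield.
\begin{enumerate}
\item Let $t\ge0$ and let $x_1,\dots,x_t\in V$ have algebraically independent residues over $\bar F$. Then every element of $\Rs$ that is algebraic over $F(x_1,\dots,x_t)$ lies in $V$.
\item There is a real closed field $K$ with $F\subset K\subset V$ and $V=K\oplus\mm$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero polynomial over $F$ takes at $(x_1,\dots,x_t)$ a value in $V\setminus\mm$. Hence $F(x_1,\dots,x_t)\subset V$, and Cauchy's bound on roots gives item 1. For item 2, take a maximal subfield $K$ of $V$ containing $F$. By item 1 with $t=0$, it is algebraically closed in $\Rs$, hence real closed. By item 1 with $t=1$, the ordered field $V/\mm$ is algebraic over $\bar K$, so it equals $\bar K$.
\end{proof}

We call such a field $K$ a \emph{section}. The projection $\st:V\to K$ along $\mm$ is a nondecreasing ring homomorphism, which we apply to vectors coordinatewise.

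\section{Main results}\label{sec:main}

We consider the semialgebraic instances of the integrands studied in \cite{Le}.

\begin{assumption}\label{ass:G}
The set $\Theta\subset\R^p$ is nonempty and compact. The map $G:\Theta\times\R^q\rightrightarrows\R^d$ is jointly outer semicontinuous, with nonempty compact convex values. Both are semialgebraic over $\kk$.
\end{assumption}

The dimensions $p$ and $d$ are arbitrary. We write $m(s):=\max\{\|y\|:y\in G(\theta,s),\ \theta\in\Theta\}$ for the envelope of $G$.

\begin{theorem}[Characterization of H\"older graphical stability]\label{th:main}
Let $\mu$ be a law on $\R^q$ with a fractional moment. The three properties below are equivalent.
\begin{enumerate}
\item[(i)] $\mu$ is anticoncentrated over $\kk$.
\item[(ii)] For every $(\Theta,G)$ satisfying \Cref{ass:G} with $G$ bounded, there are $C>0$ and $\beta\in(0,1]$ such that, for every law $\nu$,
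\[
\D\bigl(\graph_\Theta H_\nu,\graph_\Theta H_\mu\bigr)\le C\,\pi(\nu,\mu)^\beta .
\]
\item[(iii)] For every $(\Theta,G)$ satisfying \Cref{ass:G} with $m\in L^1(\mu)$, there are $C>0$ and $\beta\in(0,1]$ such that, for every law $\nu$ with $m\in L^1(\nu)$ and every $R\ge1$,
\[
\D\bigl(\graph_\Theta H_\nu,\graph_\Theta H_\mu\bigr)\le CR\,\pi(\nu,\mu)^\beta+\int(m-R)_+\dd(\mu+\nu).
\]
\end{enumerate}
\end{theorem}

Under the superlinear integrability condition of \cite{Le}, the last term tends to zero as $R\to\infty$, uniformly along the approximating sequence. Item (iii) is therefore a quantitative form of \cite[Theorem 1]{Le}. For instance, on laws for which $\int m^{1+c}\dd(\mu+\nu)$ stays bounded, optimizing over $R$ gives the rate $\pi(\nu,\mu)^{\beta c/(1+c)}$. The criterion is easy to verify for a large class of laws.

\begin{proposition}[Stable laws]\label{prop:examples}
Let $\lambda$ be a finite product of laws on $\R$, each with a fractional moment and a H\"older continuous distribution function. Let $h\in L^{1+c}(\lambda)$, $c>0$, be a probability density, and let $\varphi$ be a semialgebraic map into $\R^q$. Then the image of $h\lambda$ under $\varphi$ has a fractional moment and is anticoncentrated over $\R$. The same holds for finite mixtures of such laws.
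\end{proposition}

\begin{proof}
We first show that $\lambda(|P|\le\eps)=O(\eps^a)$ for some $a>0$ whenever $P\ne0$, by induction on the number of variables on which $P$ depends. Write $P(x,y)=P_0(x)y^D+\cdots$ with $y$ scalar, $D\ge1$ and $P_0\neq0$. If $|P_0(x)|>\sqrt\eps$ and $|P(x,y)|\le\eps$, then $y$ is within $\eps^{1/(2D)}$ of one of the $D$ complex roots of $P(x,\cdot)$. Hence
\[
\lambda(|P|\le\eps)\le\lambda(|P_0|\le\sqrt\eps)+C\eps^{b/(2D)},
\]
where $b$ is the H\"older exponent of the last factor. This proves the claim. It applies equally to $\lambda^{\otimes n}$, so $\lambda$ satisfies item 2 of \Cref{lem:moments}. That property passes to $h\lambda$ by H\"older's inequality, and to semialgebraic images by composition. A finite mixture is again of the stated form: take the product of the underlying spaces and add a uniform coordinate that selects the component.
\end{proof}

Taking Cauchy factors for $\lambda$, we obtain all log-concave laws, since their densities on their affine hulls decay exponentially. We also obtain finitely supported laws, uniform laws on spheres, the Cantor law, and the output of a ReLU network with Gaussian input.

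\begin{remark}[On the criterion]\label{rem:criterion}
The following examples show the role of each ingredient.
\begin{enumerate}
\item \emph{On atomless laws.} An atomless law on $\R$ with a fractional moment is anticoncentrated if and only if its distribution function is H\"older continuous. Indeed, $\mu(I)^2\le\mu^{\otimes2}(0<|s_1-s_2|\le|I|)$ for every interval $I$, and \Cref{prop:examples} gives the converse. So H\"older stability holds for the Cantor law and fails for the density $1/(s\log^2s)$ on $(0,1/e)$.

\item \emph{On the coefficient field.} Every law on $\mathbb Z^q$ is anticoncentrated over $\Q$, because the nonzero values of a rational polynomial at integer points are bounded away from zero. This applies to the Poisson law $\mu$ with mean $1$. Now let $\gamma\in(1,2)$ be irrational, and set
\[
\Theta=[0,1],\qquad G(\theta,s):=[0,\mathbf 1_{\{\theta s=1\}}]\times[0,\mathbf 1_{\{\theta s=\gamma\}}].
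\]
Each $H_\mu(\theta)$ lies in a coordinate axis. For integers $l<j<2l$, let $\nu$ be obtained by moving the atom at $j$ to $\gamma l$. Then $\pi(\nu,\mu)\le|j-\gamma l|$, and $H_\nu(1/l)$ contains $(\mu\{l\},\mu\{j\})$. The excess between the graphs is thus at least $\min\{\mu\{l\},\mu\{j\}\}\ge\mu\{2l\}$. By Baire's theorem, some irrational $\gamma$ satisfies $|j-\gamma l|<\mu\{2l\}^l$ for infinitely many such pairs. For this $\gamma$, estimate \eqref{eq:holder} fails for all $C$ and $\beta$.

\item \emph{On the fractional moment.} For $\gamma=\sqrt2$, the same integrand is semialgebraic over $\Q$. Let $(j_k,l_k)$ be the $k$-th positive solution of $j^2-2l^2=1$, and give both $j_k$ and $l_k$ a mass proportional to $k^{-2}$. This law is anticoncentrated over $\Q$. Yet \eqref{eq:holder} fails, since $|j_k-\gamma l_k|$ decays exponentially in $k$. The moment hypothesis therefore cannot be removed from \Cref{th:main}.

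\item \emph{On the number of samples.} The Poisson law satisfies \eqref{eq:anti} for all real polynomials when $n=1$, so one sample is not enough. Over $\Q$, no fixed $n$ is enough. Draw $x_{k,1},\dots,x_{k,n}$, $k\ge1$, independently and uniformly in $[0,1]$. Put $x_{k,0}:=2^{-k^2}-\sum_{i\ge1}x_{k,i}$, and give each $x_{k,i}$ the mass $2^{-k}/(n+1)$. The sum of $n+1$ samples violates \eqref{eq:anti}. On the other hand, any $n$ or fewer distinct atoms lie in $[-n,1]$ and have a joint density bounded by $1$. A nonzero polynomial has a locally integrable negative power, so for each $P$ in $n$ variables, $\int|P^\dagger|^a\dd\mu^{\otimes n}$ has finite expectation for small $a$. Almost surely, \eqref{eq:anti} then holds for all rational $P$ in $n$ variables.
\end{enumerate}
\end{remark}

We next consider the solution sets $Z_\nu:=\{\theta\in\Theta:0\in H_\nu(\theta)+N(\theta)\}$, whose qualitative stability is proved in \cite[Corollary 2]{Le}.

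\begin{corollary}[Rates for stochastic generalized equations]\label{cor:ge}
Let $\mu$ have a fractional moment and be anticoncentrated over $\kk$. Let $(\Theta,G)$ satisfy \Cref{ass:G} with $G$ bounded, and let $N:\Theta\rightrightarrows\R^d$ be semialgebraic over $\kk$ with closed graph. There are $C,\beta>0$ such that, for every law $\nu$ and every $\theta\in Z_\nu$, some $\vartheta\in\Theta$ satisfies
\[
\|\theta-\vartheta\|+\dist\bigl(0,H_\mu(\vartheta)+N(\vartheta)\bigr)\le C\,\pi(\nu,\mu)^\beta .
\]
If moreover $\dist(\vartheta,Z_\mu)\le C\dist(0,H_\mu(\vartheta)+N(\vartheta))^\alpha$ on $\Theta$ for some $\alpha\in(0,1]$, then $\D(Z_\nu,Z_\mu)\le C\pi(\nu,\mu)^{\alpha\beta}$ whenever $Z_\nu\ne\emptyset$.
\end{corollary}

\begin{proof}
The set $\Theta':=\{(\theta,x)\in\graph_\Theta N:\|x\|\le\sup m\}$ is compact. If it is empty, so is every $Z_\nu$. Otherwise, apply \Cref{th:main} on $\Theta'$ to the integrand $G(\theta,s)+x$. Each $\theta\in Z_\nu$ gives a point $((\theta,x),0)$ of the perturbed graph, and the first estimate follows. The second follows from the triangle inequality.
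\end{proof}

The error bound is needed for the last statement. Take $\Theta=[0,1]$, $N=\{0\}$, $G(\theta,s)=\{\min\{1,(\theta s-1)_+\}\}$ and a standard Gaussian $\xi\sim\mu$, so that $Z_\mu=\{0\}$. For $t\ge1$, the law $\nu$ of $\min\{\xi,t\}$ has $\pi(\nu,\mu)\le e^{-t^2/2}$ and $Z_\nu=[0,1/t]$.

\paragraph{Proof of the main result: sufficiency} Under \Cref{ass:G}, define
\[
e_\eps(\theta,\vartheta,s):=\min\Bigl\{1,\sup_{\|s'-s\|\le\eps}\D\bigl(G(\theta,s'),G(\vartheta,s)\bigr)\Bigr\}.
\]
This semialgebraic function measures how well the parameter $\vartheta$ absorbs an $\eps$-perturbation of the sample $s$. The next lemma finds a parameter that works for most samples. The idea is to collect samples until further ones impose no new approximate algebraic relation on $\theta$, and then to move $\theta$ so that the relations found become exact.

\begin{lemma}[Parameter adjustment]\label{lem:adjust}
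Let $\mu$ have a fractional moment and be anticoncentrated over $\kk$. Under \Cref{ass:G}, there are $C>0$ and $\beta\in(0,1]$ such that, for all $\theta\in\Theta$ and $\eps>0$, some $\vartheta\in\Theta$ satisfies
\[
\|\theta-\vartheta\|+\int e_\eps(\theta,\vartheta,s)\dd\mu(s)\le C\eps^\beta .
\]
\end{lemma}

\begin{proof}
Suppose not. For each $k\geq1$, let $(\theta_k,\eps_k)$ be a counterexample for $C=k$ and $\beta=1/k$, and put $r_k:=\eps_k^{1/k}$. Testing $\vartheta=\theta_k$ gives $r_k<1/k$. In the setting of \Cref{sec:ultra}, the class $\theta\in{}^*\Theta\subset V^p$ of $(\theta_k)$ satisfies
\begin{equation}\label{eq:failure}
\|\theta-\vartheta\|+\int e_\eps(\theta,\vartheta,s)\dd\mu(s)>r\qquad\text{for all }\vartheta\in{}^*\Theta .
\end{equation}
Let $\kk_0\subset\kk$ be a countable field over which $\Theta$ and $G$ are semialgebraic.

\emph{Step 1: typical samples.} Call a tuple $z\in(\Rs^q)^j$, $j\ge0$, \emph{typical} if, for every $n\ge0$ and every $g:(\R^q)^{j+n}\to\R_+$ semialgebraic over $\kk_0$, there is a real $a>0$ such that
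\[
\int g(z,w)^a\dd\mu^{\otimes n}(w)\in V .
\]
For $n=0$, this means $g(z)\in V$. In particular, the field $\kk_0(z)$ generated by the coordinates of a typical tuple is contained in $V$. The empty tuple is typical by \Cref{lem:moments}.

We claim that if $z$ is typical and $B$ is an internal set with $\mu(B)\notin\mm$, then $(z,s)$ is typical for some $s\in B$. There are countably many functions $g_1,g_2,\dots$ to be tested on $(z,s)$. Since $z$ is typical, there are real $a_i>0$ such that the internal functions $h_i(s):=\int g_i(z,s,w)^{a_i}\dd\mu^{\otimes n_i}(w)$ satisfy $\int h_i\dd\mu\in V$. Let $h_{i,k}$ and $B_k$ be the $k$-th terms of $h_i$ and $B$. Consider the function
\[
\sum_i2^{-i}\frac{h_{i,k}}{1+\int h_{i,k}\dd\mu},
\]
where the sum is over the $i\geq 1$ for which the denominator is finite. Its integral is at most $1$. For almost all $k$, it is therefore at most $1/\mu(B_k)$ at some point $s_k\in B_k$. The class $s$ of $(s_k)$ satisfies $h_i(s)\le2^i(1+\int h_i\dd\mu)/\mu(B)\in V$ for every $i$. This proves the claim.

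\emph{Step 2: choice of the parameter.} Choose a typical tuple $z$ such that, with $F:=\kk_0(z)$, the transcendence degree $t\in\{0,\dots,p\}$ of $\bar F(\bar\theta)$ over $\bar F$ is as small as possible. Take a section $K\supset F$, and set $\vartheta:=\st\theta$. The distance from $\vartheta$ to ${}^*\Theta$ is negligible, and it lies in $K$ by Tarski's principle. It is thus zero, and $\vartheta\in{}^*\Theta$ because $\Theta$ is closed.

We claim that
\begin{equation}\label{eq:compatible}
F(s,\vartheta)\subset V\qquad\text{whenever $(z,s)$ is typical.}
\end{equation}
Let $F':=F(s)\subset V$. Choose a subfamily $\vartheta_J$ of the coordinates of $\vartheta$ whose residues form a transcendence basis of $\bar F'(\bar\theta)$ over $\bar F'$. By minimality, $|J|\ge t$. These residues are also independent over $\bar F$, so they form a transcendence basis of $\bar F(\bar\theta)$ over $\bar F$. The residue map is injective on $K\supset F(\vartheta)$, so all coordinates of $\vartheta$ are algebraic over $F(\vartheta_J)$. Item 1 of \Cref{lem:residue}, applied to $F'$ and $\vartheta_J$, now gives \eqref{eq:compatible}.

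\emph{Step 3: contradiction.} Since $\|\theta-\vartheta\|$ is negligible and $e_\eps\le1$, inequality \eqref{eq:failure} shows that
\[
B:=\{s:e_\eps(\theta,\vartheta,s)\ge r/4\}
\]
has measure at least $r/4$. By Step 1, there is $s\in B$ with $(z,s)$ typical. By \eqref{eq:compatible}, there is a section $K'\supset F(s,\vartheta)$. Let $\eta\in K'$ be the projection of $r/8$, so that $0<\eta<r/4$.

Outer semicontinuity of $G$ is a first-order statement over $\kk_0$, and $\vartheta,s,\eta$ have their coordinates in $K'$. By Tarski's principle, there is $\delta>0$ in $K'$ such that, for all $\theta'\in{}^*\Theta$ and $s'\in\Rs^q$,
\[
\|\theta'-\vartheta\|+\|s'-s\|\le\delta\quad\Longrightarrow\quad\D\bigl(G(\theta',s'),G(\vartheta,s)\bigr)\le\eta .
\]
As a nonzero element of $K'$, the number $\delta$ is not negligible, so $\delta>\|\theta-\vartheta\|+\eps$. Hence $e_\eps(\theta,\vartheta,s)\le\eta<r/4$, which contradicts $s\in B$.
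\end{proof}

\begin{proof}[Proof of \Cref{th:main}, (i)$\Rightarrow$(iii)$\Rightarrow$(ii)]
Let $\eps>\pi(\nu,\mu)$, and take a coupling $\xi\sim\mu$, $\xi'\sim\nu$ with $\PP(\|\xi-\xi'\|>\eps)\le\eps$. Given $\theta\in\Theta$, choose $\vartheta$ by \Cref{lem:adjust}, and put $X:=\D(G(\theta,\xi'),G(\vartheta,\xi))$. Since $X\le m(\xi)+m(\xi')$ and $R\ge1$,
\[
X\le2R\min\{1,X\}+(m(\xi)-R)_++(m(\xi')-R)_+ .
\]
Moreover, $\E\min\{1,X\}\le\eps+\int e_\eps(\theta,\vartheta,s)\dd\mu(s)$. By \eqref{eq:jensen},
\[
\|\theta-\vartheta\|+\D\bigl(H_\nu(\theta),H_\mu(\vartheta)\bigr)\le2R(\eps+C\eps^\beta)+\int(m-R)_+\dd(\mu+\nu).
\]
As $\theta$ is arbitrary, the right-hand side bounds the excess between the graphs. Letting $\eps\downarrow\pi(\nu,\mu)$ gives (iii). Taking $R=\max\{1,\sup m\}$ in (iii) gives (ii).
\end{proof}

\paragraph{Proof of the main result: necessity} We have to turn a relation between $n$ samples into an integrand that depends on one sample. We first find a product set on which the relation holds approximately. The counting argument is that of Erd\H{o}s \cite{Erdos}; related statements for semialgebraic hypergraphs are proved in \cite{FPS}.

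\begin{lemma}[Product sets]\label{lem:box}
Let $v$ be as in \eqref{eq:veronese}, let $\Lambda$ be an $n$-linear form on $\R^M$, and put $\kappa:=(M+1)^n$. Suppose that $|\Lambda(v(s_1),\dots,v(s_n))|\le\eps$ on a Borel set $E$ with $\mu^{\otimes n}(E)>0$. Then there is a product of Borel sets $B=B_1\times\dots\times B_n$ such that
\[
|\Lambda(v(s_1),\dots,v(s_n))|\le M^n\eps\ \text{ on }B,
\qquad
\mu^{\otimes n}(E\cap B)\ge\mu^{\otimes n}(E)^\kappa/\kappa .
\]
\end{lemma}

\begin{proof}
Take independent samples $\xi_{i,j}\sim\mu$ for $1\le i\le n$ and $0\le j\le M$. Let $A$ be the event that all $\kappa$ tuples $(\xi_{1,j_1},\dots,\xi_{n,j_n})$ lie in $E$. Replacing each variable in turn by $M+1$ independent copies and applying Jensen's inequality gives $\PP(A)\ge\mu^{\otimes n}(E)^\kappa$.

Among $M+1$ vectors in $\R^M$, one is a combination of the others with coefficients in $[-1,1]$. The event $A$ is invariant under permutations within each row. So, with probability at least $\PP(A)/\kappa$, the event $A$ holds and $v(\xi_{i,0})\in\sum_{j\ge1}[-1,1]\,v(\xi_{i,j})$ for every $i$. Fix values $s_{i,j}$ of the $\xi_{i,j}$, $j\ge1$, for which the conditional probability is at least as large. All tuples formed from these values lie in $E$. The sets $B_i:=\{s:v(s)\in\sum_{j\ge1}[-1,1]\,v(s_{i,j})\}$ then satisfy the measure bound by construction, and the other bound by multilinearity.
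\end{proof}

\begin{proof}[Proof of \Cref{th:main}, (ii)$\Rightarrow$(i)]
Assume (ii), and suppose that a polynomial $P$ over $\kk$ violates \eqref{eq:anti}. Choose $\eps_k>0$ with $\mu^{\otimes n}(0<|P|\le\eps_k)>k\eps_k^{1/k}$. Put $r_k:=\eps_k^{1/k}<1/k$, and work in the setting of \Cref{sec:ultra} with a section $K\supset\R$. Define $v$ by \eqref{eq:veronese} with $D=\deg P$. There is a nonzero $n$-linear form $\Lambda$ over $\kk$ such that
\[
\Lambda(v(s_1),\dots,v(s_n))=P(s_1,\dots,s_n)\prod_{i=1}^n(1+\|s_i\|^2)^{-D}.
\]
Note that $\st v(s)=v(\st s)$ for $s\in V^q$. The fractional moment gives
\begin{equation}\label{eq:tail}
\mu(\|s\|>r^{-j})\le Cr^{cj}\qquad\text{for all }j\in\N .
\end{equation}

\emph{Step 1: a minimal product set.} Let $S_0:=\{\|s\|\le r^{-j_0}\}$. By \eqref{eq:tail}, for $j_0\in\N$ large enough, the internal set $E:=S_0^n\cap\{0<|P|\le\eps\}$ has measure at least $r/2$. Applying \Cref{lem:box} term by term and intersecting with $S_0$, we obtain internal sets $B_i\subset S_0$ whose product $B$ satisfies
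\begin{equation}\label{eq:box}
\Lambda(v(s_1),\dots,v(s_n))\in\mm\ \text{ on }B,\qquad\mu^{\otimes n}(E\cap B)\notin\mm .
\end{equation}
Let $L_i\subset K^M$ be the $K$-linear span of $\st v(B_i)$. Among all products of internal subsets of $S_0$ satisfying \eqref{eq:box}, choose one that minimizes $\sum_i\dim L_i$. By multilinearity, $\Lambda$ vanishes on $L_1\times\dots\times L_n$. Each $L_i$ is nonzero because $v_1(\st s)>0$.

\emph{Step 2: the integrand.} Write a basis of $L_i$ as the columns of a matrix, and let $I_i$ be the set of rows of a maximal-size minor of largest absolute value. For an array $\vartheta=(\vartheta_{ijl})$ indexed by $i\le n$, $j\notin I_i$ and $l\in I_i$, define
\[
\ell^\vartheta_{ij}(x):=x_j-\sum_{l\in I_i}\vartheta_{ijl}\,x_l,
\qquad
L_i^\vartheta:=\bigcap_{j\notin I_i}\ker\ell_{ij}^\vartheta .
\]
There is at least one pair $(i,j)$, since $\Lambda\ne0$. By Cramer's rule, there is an array $\theta$ with entries in $K\cap[-1,1]$ such that $L_i=L_i^\theta$ in $K^M$ for every $i$.

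Let $\Theta$ be the set of real arrays $\vartheta$ with entries in $[-1,1]$ such that $\Lambda$ vanishes on $\prod_iL_i^\vartheta$. Evaluating $\Lambda$ on the natural bases of the $L_i^\vartheta$ expresses this condition by polynomial equations over $\kk$. So $\Theta$ is compact, and it is nonempty because $\theta\in{}^*\Theta$. Define
\[
G(\vartheta,s):=\prod_{(i,j)}\ \prod_{\pm}\ \Sign\bigl(\ell_{ij}^\vartheta(v(s))\bigr)\,v(s),
\]
a Cartesian product of segments in $\R^M$, with two identical factors for each pair $(i,j)$. This map is bounded and has a closed graph, so $(\Theta,G)$ satisfies \Cref{ass:G}. These are ordinary real objects, determined by $\Lambda$ and the sets $I_i$. Hence (ii) applies to them, with real constants $C$ and $\beta$.

\emph{Step 3: the perturbed law.} Let $\omega_i$ be the linear form over $K$ in the coordinates $(x_l)_{l\in I_i}$ that agrees with $x_1$ on $L_i$. For $s\in B_i$, the number $\ell_{ij}^\theta(v(s))$ is negligible, whereas $\st\omega_i(v(s))=v_1(\st s)>0$. Since the $B_i$ are internal, there is a negligible $\eta>0$ such that $|\ell_{ij}^\theta(v(s))|<\eta\,\omega_i(v(s))$ for all $(i,j)$ and all $s\in B_i$. Set
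\[
\ell_{ij}^\pm:=\ell_{ij}^\theta\pm\eta\,\omega_i,
\]
and let $\zeta_{ij}^\pm(s)\in\{-1,0,1\}$ be the sign of $\ell_{ij}^\pm(v(s))$, for $s\in\Rs^q$. Then $\zeta_{ij}^\pm=\pm1$ on $B_i$. Consider the closed sets
\[
A(s):=\bigl\{s':\ \zeta_{ij}^\pm(s)\in\Sign\bigl(\ell_{ij}^\theta(v(s'))\bigr)\text{ for all $(i,j)$ and both signs}\bigr\},
\]
and put $f(s):=\min\{1,\dist(s,A(s))\}$, with $f(s)=1$ if $A(s)$ is empty.

For $s\in V^q$, we have $\st\ell_{ij}^\pm(v(s))=\ell_{ij}^\theta(v(\st s))$. Hence $\st s\in A(s)$, and $f(s)$ is negligible. By \eqref{eq:tail}, $\int f\dd\mu\le r^j+Cr^{cj}$ for every $j\in\N$, so $\int f\dd\mu$ is negligible.

Let $\tau(s)$ be the lexicographically least point of $A(s)$ nearest to $s$, with $\tau(s)=s$ if $A(s)$ is empty. Each term of $\tau$ is semialgebraic, so the image $\nu$ of $\mu$ under $\tau$ is an internal law. By Markov's inequality, $\pi(\nu,\mu)\le(\int f\dd\mu)^{1/2}$, which is negligible. Put $y(s):=(\zeta_{ij}^\pm(s)v(s))_{i,j,\pm}$. Since $v$ is bounded and Lipschitz,
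\[
\dist\bigl(y(s),G(\theta,\tau(s))\bigr)\le Cf(s).
\]
By \eqref{eq:jensen}, the point $\int y\dd\mu$ is at negligible distance from $H_\nu(\theta)$. Applying (ii) term by term, we find $\vartheta\in{}^*\Theta$ such that this point is also at negligible distance from $H_\mu(\vartheta)$. In other words, there are internal functions $\rho_{ij}^\pm$ such that
\begin{equation}\label{eq:matching}
\rho_{ij}^\pm(s)\in\Sign\bigl(\ell_{ij}^\vartheta(v(s))\bigr)\ \text{ for all }s,
\qquad
\int(\zeta_{ij}^\pm-\rho_{ij}^\pm)\,v\dd\mu\in\mm^M .
\end{equation}

\emph{Step 4: contradiction.} The polynomial $P$ does not vanish on $E$, while $\Lambda$ vanishes on $\prod_iL_i^\vartheta$. So each $(s_1,\dots,s_n)\in E\cap B$ has $\ell_{ij}^\vartheta(v(s_i))\ne0$ for some $(i,j)$. There are finitely many pairs and signs. For one of them, \eqref{eq:box} therefore remains true when $B_i$ is replaced by its part $B_i'$ on which $\ell_{ij}^\vartheta(v(s))$ has that strict sign. We treat the case $\ell_{ij}^\vartheta(v(s))<0$ using $\ell_{ij}^+$. The other case is symmetric, using $\ell_{ij}^-$.

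The form $\ell_{ij}^+-\ell_{ij}^\vartheta$ involves only the coordinates $(x_l)_{l\in I_i}$, and it is positive on $v(B_i')$. Let $u$ be its positive multiple whose largest coefficient in absolute value is $1$. Since $\Sign$ is monotone,
\[
\bigl(\zeta_{ij}^+(s)-\rho_{ij}^+(s)\bigr)\,u(v(s))\ge0\qquad\text{for all }s,
\]
and the left-hand side equals $2u(v(s))$ on $B_i'$. Applying $u$ to \eqref{eq:matching}, we see that the positive number $\gamma:=\int_{B_i'}u(v)\dd\mu$ is negligible. Let
\[
B_i'':=\{s\in B_i':u(v(s))\le\sqrt\gamma\}.
\]
Then $\mu(B_i'\setminus B_i'')\le\sqrt\gamma$, so \eqref{eq:box} still holds with $B_i''$ in place of $B_i$. However, $\st v(B_i'')\subset L_i\cap\ker(\st u)$. This is a proper subspace of $L_i$, because $\st u$ is a nonzero form in $(x_l)_{l\in I_i}$ and these are coordinates on $L_i$. This contradicts the minimality in Step 1.
\end{proof}

\paragraph{On two-sided uniform convergence} For semialgebraic integrands and absolutely continuous $\mu$, \cite[Proposition 1]{Le} gives Hausdorff convergence at a fixed parameter. We now determine when this convergence is uniform with a polynomial rate. The reduction to integrated oscillations follows Billingsley and Tops{\o}e \cite{BT}.

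\begin{proposition}[Uniform Hausdorff rates]\label{prop:two_sided}
For a law $\mu$ with a fractional moment, the two properties below are equivalent.
\begin{enumerate}
\item $\mu$ is anticoncentrated over $\Q$, and the zero set of every nonzero real polynomial on $\R^q$ is $\mu$-null.
\item For every bounded semialgebraic $G:\Theta\times\R^q\rightrightarrows\R^d$ with nonempty compact convex values, there are $C,\beta>0$ such that $\sup_{\theta\in\Theta}\HH(H_\nu(\theta),H_\mu(\theta))\le C\pi(\nu,\mu)^\beta$ for every law $\nu$.
\end{enumerate}
Item 2 requires neither compactness of $\Theta$ nor semicontinuity of $G$.
\end{proposition}

\begin{proof}
Assume item 2. Anticoncentration follows from \Cref{th:main}. If $W$ is the zero set of a nonzero polynomial, take $G(s)=[0,\mathbf 1_W(s)]$ and approximate $\mu$ weakly by absolutely continuous laws. This gives $\mu(W)=0$.

Assume item 1. The functions $\psi(s)=\sigma_{G(\theta,s)}(w)$, for $\theta\in\Theta$ and $\|w\|=1$, form a uniformly bounded semialgebraic family. Their discontinuity sets form a semialgebraic family of sets with empty interior \cite{BCR}. For each $\psi$, take the product of the polynomials describing its graph that do not vanish identically, and do the same for its discontinuity set. We obtain nonzero polynomials $Q(s,y)$ and $Q_*(s)$, of degree at most some $D$ independent of $\psi$, such that $Q(s,\psi(s))=0$ for all $s$ and $\psi$ is continuous where $Q_*\ne0$. After division by $(1+\|s\|^2)^D$ and normalization, they take the form
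\[
\sum_{i=0}^D\langle u_i,v(s)\rangle y^i\quad\text{and}\quad\langle u_*,v(s)\rangle,
\qquad \max_i\|u_i\|=\|u_{i_0}\|=\|u_*\|=1 .
\]

For $\xi\sim\mu$, the vector $v(\xi)$ lies in any given proper subspace with probability zero. Hence $\Delta:=\det(v(\xi_1),\dots,v(\xi_M))$ is almost surely nonzero for independent samples, and $\PP(|\Delta|\le t)\le Ct^a$ for some $a>0$ by \Cref{lem:moments}. If $\|u\|=1$ and $|\langle u,v(\xi_i)\rangle|\le t$ for all $i$, then $|\Delta|\le Ct$. Consequently,
\begin{equation}\label{eq:uniform}
\sup_{\|u\|=1}\mu\bigl(|\langle u,v\rangle|\le t\bigr)\le Ct^{a/M}.
\end{equation}

Let $\eps>0$ be small, and suppose that $|\langle u_*,v(s)\rangle|$ and $|\langle u_{i_0},v(s)\rangle|$ both exceed $\sqrt\eps$. Since $v$ is Lipschitz, $\psi$ is continuous on the closed ball of radius $\eps$ around $s$, and maps it onto an interval $J$. For the same reason, $|\sum_i\langle u_i,v(s)\rangle y^i|\le C\eps$ for all $y\in J$. Lagrange interpolation at equally spaced points of $J$ gives $\sqrt\eps\,|J|^D\le C\eps$. Thus the oscillation of $\psi$ on the ball is at most $C\eps^{1/(2D)}$. By \eqref{eq:uniform}, the remaining points $s$ have mass at most $C\eps^{a/(2M)}$. If $\eps>\pi(\nu,\mu)$, Strassen's coupling now yields
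\[
\Bigl|\int\psi\dd\nu-\int\psi\dd\mu\Bigr|\le C\bigl(\eps+\eps^{1/(2D)}+\eps^{a/(2M)}\bigr).
\]
The constants do not depend on $\psi$, and the bound extends to all $\eps>\pi(\nu,\mu)$ by boundedness. Taking the supremum over $\theta$ and $w$ proves item 2.
\end{proof}

\section{Applications to nonsmooth and stochastic optimization}\label{sec:applications}

In this section, $\mu$ has a fractional moment and is anticoncentrated over $\R$, and $\Theta\subset\R^p$ is nonempty, compact, convex and semialgebraic. Let $f:\R^p\times\R^q\to\R$ be Lipschitz and semialgebraic, and let $F(\theta):=\int f(\theta,s)\dd\mu(s)$. Following \cite{Le}, we use the projection $D_f(\theta,s)$ onto $\R^p$ of the Clarke subdifferential of $f$. This map is bounded and satisfies \Cref{ass:G}. We write $H_\nu(\theta):=\int D_f(\theta,s)\dd\nu(s)$.

\subsection{Dependent and corrupted samples}

Let $\widehat\mu_T$ be the empirical law of $\xi_1,\dots,\xi_T$. Assume that there are $C,c'>0$ such that
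\[
\E|\widehat\mu_T(A)-\mu(A)|\le CT^{-c'}\qquad\text{for all Borel sets $A$ and all $T$}.
\]
By a variance bound, this holds with $c'=1/2$ for a stationary geometrically ergodic Markov chain with invariant law $\mu$. Suppose that each sample is recorded with an error of at most $h$, except for a fraction at most $h$ of them, which are arbitrary. Let $\nu_T$ be the empirical law of the recorded samples, so that $\pi(\nu_T,\widehat\mu_T)\le h$.

For $t\in(0,1)$, partition $[-1/t,1/t]^q$ into $O(t^{-2q})$ cubes $A_i$ of diameter at most $t$. With $c$ the order of the fractional moment, the definition of $\pi$ gives
\[
\pi(\widehat\mu_T,\mu)\le t+Ct^c+\sum_i|\widehat\mu_T(A_i)-\mu(A_i)| .
\]
Choosing $t=T^{-c'/(2q+1)}$, we get $\E\pi(\nu_T,\mu)\le h+CT^{-b}$ for some $b>0$. We apply \Cref{cor:ge} with the normal cone $N_\Theta$. Every solution of $0\in H_{\nu_T}(\theta)+N_\Theta(\theta)$ lies within $\delta_T:=C\pi(\nu_T,\mu)^\beta$ of a point $\vartheta$ such that
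\[
\dist\bigl(0,H_\mu(\vartheta)+N_\Theta(\vartheta)\bigr)\le\delta_T,
\qquad\text{and}\qquad
\E\delta_T\le C(h+T^{-b})^\beta .
\]
This requires no weak convexity of $f$ and no density for $\mu$.

\subsection{Smoothing of expected losses}

Let $\lambda_\alpha$ be the uniform law on the ball of radius $\alpha$ in $\R^p$, and set $F_\alpha(\theta):=\int F(\theta-z)\dd\lambda_\alpha(z)$. Partial gradients of $f$ in $\theta$ belong to $D_f$ wherever they exist \cite[Proposition 2.3.16]{Clarke}. By Rademacher's theorem and dominated convergence,
\[
\nabla F_\alpha(\theta)\in\int D_f(\theta-z,s)\dd(\mu\otimes\lambda_\alpha)(s,z).
\]
The law $\mu\otimes\delta_0$ has a fractional moment, is anticoncentrated, and lies within Prokhorov distance $\alpha$ of $\mu\otimes\lambda_\alpha$. \Cref{th:main} therefore gives gradient consistency at a polynomial rate:
\[
\sup_{\theta\in\Theta}\dist\bigl((\theta,\nabla F_\alpha(\theta)),\graph_\Theta H_\mu\bigr)\le C\alpha^\beta .
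\]
Here $F$ need not be semialgebraic. The limiting law is carried by a proper subspace, so this estimate is not covered by \Cref{prop:two_sided}.

\end{document}
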